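\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bv}[1]{\boldsymbol{#1}}
\newtheorem{fact}{\textbf{Fact}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{definition}{\textbf{Definition}}
\allowdisplaybreaks
\begin{document}

\title{A Full-Throughput Packet Network Asymptotically Half the Size of a Benes Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network with $N$ inputs and $N$ outputs has full throughput if it can carry every traffic matrix that overloads no input or output. The Benes network does this with about $N\log_2N$ switch modules of size $2\times2$, which is asymptotically optimal for circuit switching. We show that packet switching needs asymptotically half as many. For $N$ a power of two, unit-capacity links, and routing that may split flows and depend on the traffic, the least number of modules is $\frac N2(\log_2N+\Theta(\log\log N))$.

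The lower bound holds for every topology. The upper bound is attained by a multistage network with $\log_2N+O(\log\log N)$ columns, and an explicit version has $\log_2N+O((\log\log N)^3)$ columns. With centrally computed paths, both emulate a crossbar at full rate with polylogarithmic buffers and delay. If each column may have a fraction $\gamma\in[1/N,1]$ of spare modules, the least number of columns is $\log_2N+\Theta(\log\log N+\log(1/\gamma))$. The results are asymptotic, and our constants give no saving at present-day sizes.
\end{abstract}

\section{Introduction}
The network of a data center is expected to carry whatever traffic its servers can send and receive. Its cost grows with the number of switches, and its latency grows with the number of switches that a packet visits. A basic design question is how small these two numbers can be.

Huang and Walrand \cite{hw} propose connecting $N=2^n$ input servers to $N$ output servers by a Benes network \cite{benes}, which has $2n-1$ columns of $N/2$ modules. They choose it for its small size and latency, and they deduce its full throughput from its rearrangeability. No rearrangeable network is asymptotically smaller \cite{shannon}. A packet network, however, can buffer packets and split flows, so it need not be rearrangeable. Counting hops shows only that it needs $Nn/2$ modules. This leaves a factor of two undecided.

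We close this gap with a \emph{hashed butterfly network}. It has the same capacity region as the Benes network, uses links of the same speed, and has a fraction $\frac12+o(1)$ of the modules and of the columns. We also prove that its excess over $Nn/2$ modules has the smallest possible order, $N\log n$.

The factor of two has a long history. \cite{vb} introduces routing through a random intermediate node, which handles all permutations but doubles the path length. \cite{valiant} shows that this doubling is essentially necessary for oblivious routing. \cite{keslassy} and \cite{amir} prove that the same factor is optimal for load-balanced meshes and for oblivious reconfigurable networks. \cite{jellyfish} proposes random graphs for data centers, and \cite{singla} finds experimentally that they come close to the hop-count bound under uniform and random traffic. \cite{jyothi} proves that worst-case throughput is at least half of all-to-all throughput. \cite{namyar} bounds worst-case throughput from above by path lengths and argues that the bound is close for large expander-based topologies. \cite{zhr} shows that a few random paths per pair, with traffic-dependent rates, are within a polylogarithmic factor of optimal in any graph. Closest in spirit to our work, \cite{wilson} avoids the doubling in reconfigurable networks by randomizing the connection schedule. Its guarantee on throughput or on latency holds with high probability for each given demand. None of these works gives a fixed bounded-degree network that asymptotically meets the hop-count bound while carrying all admissible matrices.

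Our construction puts the servers into groups of polylogarithmic size and joins the groups by many parallel butterflies, attached through different hash functions. Any one butterfly can be congested by a suitable permutation. We show that, for every permutation, all congestion is removed once each group gives up a small fraction of the butterflies. Random hash functions have the required property. So does Trevisan's extractor \cite{trevisan,rrv}, even though we evaluate some of its output bits on the source and the others on the destination. Extractors were used earlier to build nonblocking circuit networks of small depth \cite{wz}. For the lower bounds, we make a random part of the network expensive and find admissible traffic that cannot avoid it.

Section \ref{sec:model} gives the model and the objective. Section \ref{sec:structure} describes the network, and Section \ref{sec:idea} explains the idea and the main lemmas. Section \ref{sec:main} states the theorems and shows how to operate the network. Section \ref{sec:conclusion} concludes. The longer proofs are in the appendices.

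\section{System model}\label{sec:model}
A \emph{network} is a finite directed multigraph whose nodes are $N=2^n$ input servers, $N$ output servers, and switch modules, with $n\ge2$. An input server has a single link, which is outgoing. An output server has a single link, which is incoming. A module has at most two incoming and two outgoing links. Every link carries one packet per slot. Cycles are allowed. Paths are simple, and the \emph{length} $|w|$ of a path $w$ is its number of modules. We write $\log=\log_2$, $[M]=\{1,\dots,M\}$ and $x^+=\max(x,0)$.

A network is \emph{layered}, with $L$ columns and width $W$, if its modules form columns $\mathcal C_1,\dots,\mathcal C_L$ of at most $W/2$ modules each, and every link goes from some $\mathcal C_i$ to $\mathcal C_{i+1}$. Here $\mathcal C_0$ and $\mathcal C_{L+1}$ are the input and output servers. The links from $\mathcal C_i$ to $\mathcal C_{i+1}$ form \emph{level} $i$. A level has at most $W$ links.

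\subsection{Flows and full throughput}
Let $r_{sd}$ be the traffic rate from input $s$ to output $d$. The admissible matrices are
\[
\Lambda_n=\Big\{\bv r\ge0:\ \sum_d r_{sd}\le1\ \ \forall s,\quad \sum_s r_{sd}\le1\ \ \forall d\Big\}.
\]
A \emph{feasible flow} for $\bv r$ gives nonnegative weights to paths, with total weight $r_{sd}$ from $s$ to $d$ and total weight at most $1$ on each link. The matrices that have a feasible flow form the usual capacity region \cite{te}. A network has \emph{full throughput} if this region is $\Lambda_n$.

Our networks have a stronger, integral property.

\begin{definition}
A \emph{$T$-batch} is a set of packets in which each server is the source or the destination of at most $T$ packets. A network is \emph{$T$-rearrangeable} if the packets of every $T$-batch can be given one path each so that no link is used more than $T$ times. $\Diamond$
\end{definition}

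The case $T=1$ is ordinary rearrangeability. For any $T$, routing $T$ copies of a permutation gives a feasible flow for that permutation. Every matrix in $\Lambda_n$ is dominated by a convex combination of permutation matrices. Hence a $T$-rearrangeable network has full throughput.

\subsection{Objective}
We want to determine two quantities:
\begin{itemize}
\item $m^*(N)$, the least number of modules in a full-throughput network of any topology;
\item $L^*(N,\gamma)$, the least number of columns in a layered full-throughput network of width $(1+\gamma)N$.
\end{itemize}
The Benes network gives $m^*(N)\le N(n-\frac12)$ and $L^*(N,0)\le2n-1$.

\subsection{Discussion}
Each of three natural restrictions makes the Benes network optimal or asymptotically optimal. Call a routing \emph{oblivious} if each pair $(s,d)$ splits its traffic over paths in proportions that do not depend on $\bv r$.

\begin{lemma}\label{lem:barriers}
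(a) A rearrangeable network has at least $\log N!\ge N(n-2)$ modules. (b) A network that carries all of $\Lambda_n$ with one oblivious routing has at least $N(n-\log n-4)$ modules. (c) $L^*(N,0)=2n-1$. $\Diamond$
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix A.
\end{IEEEproof}

Part (a) is due to Shannon \cite{shannon}, part (b) adapts Valiant's argument \cite{valiant}, and part (c) is a standard reachability argument. The algorithm of \cite{hw} splits every flow evenly over its paths, so its long-run routing is oblivious. To halve the size, we will use buffers, traffic-dependent routing and a little spare width together.

\section{Network structure and labeling}\label{sec:structure}
\subsection{Building blocks}
A $2^b\times2^b$ \emph{butterfly} has $b$ columns of $2^{b-1}$ modules. The links of each level are labeled by $\{0,1\}^b$, and column $i$ can change bit $i$ of the label. The unique path from input $x$ to output $y$ uses the link $(y_1,\dots,y_i,x_{i+1},\dots,x_b)$ at level $i$. A link of level $i$ thus joins $2^i$ inputs to $2^{b-i}$ outputs, which gives the following.

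\begin{fact}\label{fact:even}
If each input of a butterfly sends at most $\lambda$, split evenly among the outputs, then each link carries at most $\lambda$. The same holds if each output receives at most $\lambda$, drawn evenly from the inputs. $\Diamond$
\end{fact}

\begin{fact}\label{fact:benes}
For every even $K$ there is a layered $K\times K$ network, with $2\lceil\log K\rceil-1$ columns of $K/2$ modules, that is $T$-rearrangeable for all $T$. $\Diamond$
\end{fact}

This is the rearrangeable Benes network of arbitrary size \cite{cm}, whose recursion uses subnetworks of sizes $\lfloor K/2\rfloor$ and $\lceil K/2\rceil$. The wires that skip a column are even in number, and we pair them in extra modules. The claim for all $T$ follows because a $T$-batch splits into $T$ matchings by K\"onig's edge-coloring theorem.

\subsection{Hashed butterfly network construction}
The parameters $\gamma\le1$, $G$ and $R\ge2$ are integer powers of two that satisfy
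\begin{equation}\label{eq:param}
G\ge4n/\gamma,\qquad GR<N.
\end{equation}
Set $M=N/G$ and $K=(1+\gamma)G$, and define $b$ by $M=R2^b$. A \emph{wiring} is a list of maps
\[
f_j,\,g_j:[M]\to\{0,1\}^b,\qquad j\in[K],
\]
each of which takes every value exactly $R$ times.

(Step I)-Groups: Divide the input servers into $M$ groups of $G$. Attach each group to $G$ inputs of its own copy of the $K\times K$ network of Fact \ref{fact:benes}, called a \emph{group switch}. Treat the output servers symmetrically.

(Step II)-Planes: Build $K$ \emph{planes}. A plane has $R$ \emph{cores}, which are $2^b\times2^b$ butterflies. For each $x\in\{0,1\}^b$ it also has a \emph{spreader} and a \emph{collector}, which are $R\times R$ butterflies. Output $c$ of spreader $x$ is input $x$ of core $c$. Output $x$ of core $c$ is input $c$ of collector $x$.

(Step III)-Hashing: Output $j$ of the switch of input group $u$ is one of the $R$ inputs of spreader $f_j(u)$ in plane $j$. Input $j$ of the switch of output group $v$ is one of the $R$ outputs of collector $g_j(v)$ in plane $j$.

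A packet therefore crosses a group switch, a spreader, a core, a collector and a group switch. The network is layered, with width $MK=(1+\gamma)N$. Since $\lceil\log K\rceil=\log G+1$, its number of columns is
\begin{align}
L&=2(2\log G+1)+2\log R+b\nonumber\\
&=n+3\log G+\log R+2.\label{eq:depth}
\end{align}
Traffic from group $u$ to group $v$ that uses a core of plane $j$ crosses level $i$ of that core, $0\le i\le b$, on the link
\[
h_{j,i}(u,v)=\big(g_j(v)_1,\dots,g_j(v)_i,f_j(u)_{i+1},\dots,f_j(u)_b\big).
\]

\section{Intuition and key components}\label{sec:idea}
\subsection{The idea}
The first half of a Benes network spreads each flow over all $N/2$ middle modules. We spread it over only $KR$ cores, which takes $O(\log(KR))$ columns.

Because the group switches can route anything, it suffices to handle permutations $\pi$ of the \emph{groups}. Suppose each group $u$ sends one unit to $\pi(u)$ through each plane, split evenly over the $R$ cores. The core links with label $z$ at level $i$ of plane $j$ are overloaded exactly when more than $R$ groups have $h_{j,i}(u,\pi(u))=z$. The average over $z$ of this number is $R$.

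An adversary who knows the wiring can ruin any given plane. However, $\pi$ is described by only $M\log M$ bits, and when $K$ is a large enough power of $n$ this is too little to ruin many planes. Each group needs only $G$ of its $(1+\gamma)G$ planes, so it can leave the few in which it meets congestion. The difficulty is to ensure that \emph{every} group keeps enough planes. For this we bound the overload of all partial permutations as well.

\subsection{Balanced wirings}
A \emph{matching} is a set $P\subseteq[M]\times[M]$ whose pairs have distinct first coordinates and distinct second coordinates. Its \emph{overflow} at level $i$ is
\[
X_i(P)=\sum_{j=1}^K\sum_{z}\big(|\{p\in P:h_{j,i}(p)=z\}|-R\big)^+.
\]

\begin{definition}
Let $\epsilon=\gamma/(8n)$. A wiring is \emph{balanced} if $X_i(P)\le\epsilon K|P|$ for every matching $P$ and every $0\le i\le b$. $\Diamond$
\end{definition}

\begin{lemma}\label{lem:route}
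A hashed butterfly network with a balanced wiring is $T$-rearrangeable for every integer $T\ge36n/\gamma^2$. $\Diamond$
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix B.
\end{IEEEproof}

\subsection{Random and explicit wirings}
\begin{lemma}\label{lem:random}
Suppose that (\ref{eq:param}) holds, $G\ge256n/\epsilon^2$ and $R\ge4/\epsilon^2$. Then a uniformly random wiring is balanced with probability at least $1-1/N$. $\Diamond$
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix C.
\end{IEEEproof}

\begin{lemma}\label{lem:explicit}
There are powers of two $G\ge4n/\gamma$ and $R\ge2$ with $\log(GR)=O(\log n\cdot\log^2(n/\gamma))$ such that, if $GR<N$, a balanced wiring can be computed deterministically in time polynomial in $N$. $\Diamond$
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix D.
\end{IEEEproof}

\subsection{Hard traffic}
The lower bounds use the fact that $N$ units of traffic can be placed on a tiny fraction of the $N^2$ pairs. If each pair is unlucky with a polynomially small probability, we can load the network almost fully with unlucky pairs alone.

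\begin{lemma}\label{lem:hard}
Let $\bv x\in\Lambda_n$ have entries at most $4/N$. Let $(E_{sd})$ be an $N\times N$ array of events, each of probability at least $N^{-1/8}$. Suppose each event is pairwise independent of all but at most $N^{4/5}$ events in its row, and likewise in its column. Then there is a random matrix $\bv r\in\Lambda_n$ such that $r_{sd}=0$ whenever $E_{sd}$ fails, $\E r_{sd}\le x_{sd}$, and
\[
\sum_{s,d}(x_{sd}-\E r_{sd})\le4N^{29/30}.\quad\Diamond
\]
\end{lemma}
\begin{IEEEproof}
Put $w_{sd}=x_{sd}\mathbf 1[E_{sd}]/\Pr(E_{sd})$. Then $\E w_{sd}=x_{sd}$ and $w_{sd}\le4N^{-7/8}$. A row or column sum of $\bv w$ has mean at most $1$. Only dependent pairs contribute to its variance, which is therefore at most $N^{4/5}\cdot4N^{-7/8}=4N^{-3/40}$. Its expected excess over $1$ is thus at most $2N^{-3/80}\le2N^{-1/30}$. Obtain $\bv r$ by decreasing entries of $\bv w$ to remove the excess of each row and then of each column.
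\end{IEEEproof}

\section{The smallest full-throughput networks}\label{sec:main}
\subsection{Constructing the network}
\begin{theorem}\label{thm:upper}
Let $0<\gamma\le1$. There is a layered network of width $(1+\gamma)N$ with at most
\[
n+11\log n+8\log(1/\gamma)+64
\]
columns that is $T$-rearrangeable for every integer $T\ge144n/\gamma^2$, and hence has full throughput. A network with the same properties and $n+O(\log n\cdot\log^2(n/\gamma))$ columns can be constructed deterministically in time polynomial in $N$. $\Diamond$
\end{theorem}
\begin{IEEEproof}
First let $\gamma$ be a power of two. Take the least powers of two with $G\ge256n/\epsilon^2$ and $R\ge4/\epsilon^2$. Then $G\le2^{15}n^3/\gamma^2$ and $R\le2^9n^2/\gamma^2$, so (\ref{eq:depth}) is at most $n+11\log n+8\log(1/\gamma)+56$. If $GR<N$, apply Lemmas \ref{lem:route} and \ref{lem:random}. If $GR\ge N$, then (\ref{eq:depth}) exceeds $2n$ and the Benes network suffices. For general $\gamma$, round down to a power of two. This costs at most $8$ columns and a factor $4$ in $T$. The explicit network is obtained in the same way from Lemma \ref{lem:explicit}.
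\end{IEEEproof}

\subsection{Optimality analysis}
Our main result determines the least size, including the order of its second term.

\begin{theorem}\label{thm:size}
For all sufficiently large $n$,
\begin{align*}
m^*(N)&\ge\tfrac N2\,(n+\log n-2\log\log n-6),\\
m^*(N)&\le\tfrac N2\,(n+19\log n+66).
\end{align*}
An explicit full-throughput network has $\frac N2(n+O(\log^3n))$ modules. $\Diamond$
\end{theorem}
\begin{IEEEproof}
The upper bounds follow from Theorem \ref{thm:upper} with $\gamma=1/n$. The lower bound is proved in Appendix E.
\end{IEEEproof}

The next theorem shows how spare width is exchanged for columns. Recall that $L^*(N,0)=2n-1$.

\begin{theorem}\label{thm:depth}
For all sufficiently large $n$, uniformly over $1/N\le\gamma\le1$,
\[
L^*(N,\gamma)=n+\Theta\big(\log n+\log(1/\gamma)\big).
\]
If also $\gamma\ge N^{-1/40}$, then $L^*(N,\gamma)\ge n+\log(n/\gamma)-6$. $\Diamond$
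\end{theorem}
\begin{IEEEproof}
The upper bound is Theorem \ref{thm:upper}. The lower bounds are proved in Appendix F.
\end{IEEEproof}

In particular, for $\gamma\le1$, full throughput with $(1+o(1))\log N$ columns is possible if and only if $\gamma=N^{-o(1)}$.

\subsection{Operating the network}
We give two ways to run the network, both with one FIFO queue per link, and so with two per module. The first emulates a crossbar. The second solves the utility maximization problem of \cite{hw}.

For the second, let the arrival vectors $(A_{sd}(t))$ be i.i.d.\ over slots, with entries in $\{0,\dots,A_{\max}\}$ and means $\lambda_{sd}$. Let each utility $U_{sd}$ be concave and increasing with slope at most $\beta$. Let $U^{\rm opt}$ be the maximum of $\sum U_{sd}(r_{sd})$ over $\bv r\in\Lambda_n$ with $\bv r\le\bv\lambda$. The algorithm below is a standard combination of the drift-plus-penalty method \cite{neely} with the per-link virtual queues of \cite{sm}. It has a parameter $V\ge1$ and counters $H_{sd}$ and $q_e$, initially zero. The \emph{price} of a path is the sum of $q_e$ over its links.

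\underline{\textsf{Path-Price Control:}} In each slot $t$, do the following.
\begin{itemize}
\item Choose $y_{sd}(t)\in[0,A_{\max}]$ to maximize $VU_{sd}(y)-H_{sd}\,y$.
\item Find a cheapest path from $s$ to $d$. If its price is below $H_{sd}$, admit all $A_{sd}(t)$ packets on that path. Otherwise admit none. Let $a_{sd}(t)$ be the number admitted, and let $a_e(t)$ count all packets admitted in this slot whose paths contain $e$.
\item Set $H_{sd}\leftarrow(H_{sd}-a_{sd}(t))^++y_{sd}(t)$ and $q_e\leftarrow(q_e-1)^++a_e(t)$.
\item Every link with a nonempty queue sends one packet.
\end{itemize}

\begin{theorem}\label{thm:operate}
Take either network of Theorem \ref{thm:upper} with $\gamma=1/n$, initially empty.

(i) Suppose that in each slot at most one packet arrives at each input and at most one arrives for each output. With centrally computed paths, every packet can be delivered within $O(n^4)$ slots, and every queue holds $O(n^3)$ packets.

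(ii) Under the i.i.d.\ arrivals above and Path-Price Control with current counter values, all queues are bounded deterministically, and
\[
\liminf_{\tau\to\infty}\sum_{s,d}U_{sd}\Big(\frac1\tau\sum_{t<\tau}\E a_{sd}(t)\Big)\ge U^{\rm opt}-\frac{B_0}V,
\]
where $B_0$ depends only on $N$ and $A_{\max}$. $\Diamond$
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix G.
\end{IEEEproof}

By part (i), any scheduling policy for an input-queued crossbar can be run on our network with the same throughput and polylogarithmic additional delay.

\subsection{Discussion on implementation}
We have not optimized the constants. The bound of Theorem \ref{thm:upper} gives fewer modules than the Benes network only when $n$ is about $200$ or more. Our control also needs more information than that of \cite{hw}, because a source must learn the prices of its polylogarithmically many paths to a destination. Lemma \ref{lem:barriers}(b) shows that some dependence of the routes on the traffic is unavoidable at this size.

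The leading term extends to $k\times k$ modules for any fixed power of two $k$. Any $\log k$ consecutive columns of a core split into $k\times k$ butterflies, and each of these can be replaced by one module. The rest of the network has $O(N\log n)$ modules, so $(1+o(1))\frac Nk\log_kN$ modules suffice. Conversely, Kraft's inequality makes the mean path length under uniform traffic at least $\log_kN$, and a module carries at most $k$ units. Hence $\frac Nk\log_kN$ modules are necessary.

\section{Conclusion}\label{sec:conclusion}
A full-throughput packet network with $2\times2$ modules needs $\frac N2(\log N+\Theta(\log\log N))$ of them, asymptotically half of what circuit switching or oblivious routing requires. The same network asymptotically halves the number of hops, and the leading term can be attained explicitly. Two questions remain open. One is the coefficient of $\log\log N$, which we place between $1$ and $19$. The other is the smallest $N$ at which a substantial saving is possible.

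\section*{Appendix A -- Proof of Lemma \ref{lem:barriers}}
(a) A module has at most two settings, and distinct permutations need distinct settings of the network.

(b) Let the network have $m\le Nn$ modules, since otherwise there is nothing to prove. Fix an integer $t\ge1$. For a module $v$, let $S_v$ be the inputs that reach $v$, and $D_v$ the outputs reached from $v$, by paths of at most $t$ modules including $v$. Both sets have size at most $2^t$, so the matrix equal to $2^{-t}$ on $S_v\times D_v$ and zero elsewhere is admissible. If $\phi_{sd}(v)$ is the fraction of the $(s,d)$ traffic sent through $v$, it follows that $\sum_{S_v\times D_v}\phi_{sd}(v)\le2^{t+1}$.

Choose $(s,d)$ uniformly and draw a path $w$ from the routing. If $|w|\le2t-1$, then a middle module $v$ of $w$ has $(s,d)\in S_v\times D_v$. Hence $\Pr(|w|<2t)\le m2^{t+1}/N^2\le n2^{t+1}/N$. With $t_0=\lfloor n-\log n\rfloor-1$,
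\[
\E|w|\ge2\sum_{t=1}^{t_0}\Pr(|w|\ge2t)\ge2(t_0-2).
\]
Carrying the uniform matrix requires $N\,\E|w|\le2m$, which gives the claim.

(c) Suppose $L\le2n-2$. A link $e$ at level $\lfloor L/2\rfloor$ is reached from at most $N/2$ inputs and reaches at most $N/2$ outputs. Some permutation sends all of these inputs to other outputs. Its $N$ units must cross the at most $N-1$ other links of the level, which is impossible. \hfill$\blacksquare$

\section*{Appendix B -- Proof of Lemma \ref{lem:route}}
Let $\sigma=\gamma G/2$, so that $K=G+2\sigma$.

(\textbf{Part A-selecting planes}) Fix a permutation $\pi$ of $[M]$. We find sets $J_u\subseteq[K]$ with $|J_u|\ge G+\sigma$ such that, for all $j,i,z$,
\begin{equation}\label{eq:select}
|\{u:\ j\in J_u,\ h_{j,i}(u,\pi(u))=z\}|\le R.
\end{equation}
Fix a level $i$. For each $(j,z)$, call $F=\{u:h_{j,i}(u,\pi(u))=z\}$ a \emph{bundle}, and let $e(F)=(|F|-R)^+$. We claim that $e(F)$ members can be evicted from each bundle $F$, with no group evicted more than $D=\lceil\epsilon K\rceil$ times.

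Form a flow problem with an arc of capacity $e(F)$ from a source to each bundle, an arc of capacity $1$ from each bundle to each of its members, and an arc of capacity $D$ from each group to a sink. Consider a cut, let $S$ be the set of groups on its source side, and let $P_S=\{(u,\pi(u)):u\in S\}$. The capacity of the cut is at least
\begin{align*}
&D|S|+\sum_F\min\big(e(F),|F\setminus S|\big)\\
&\quad=\sum_Fe(F)+D|S|-\sum_F(|F\cap S|-R)^+\\
&\quad=\sum_Fe(F)+D|S|-X_i(P_S)\ \ge\ \sum_Fe(F).
\end{align*}
An integral maximum flow therefore saturates the source arcs, which proves the claim.

Do this at each of the $b+1\le n$ levels. Let $J_u$ consist of the planes in which $u$ is never evicted. Then (\ref{eq:select}) holds. By (\ref{eq:param}), the number of planes lost by $u$ is at most
\[
n(\epsilon K+1)\le\gamma G/4+n\le\sigma.
\]

(\textbf{Part B-routing a batch}) Add dummy packets until every server has exactly $T$. At the level of groups, the batch is a $GT$-regular bipartite multigraph, so it splits into $GT$ permutations of $[M]$. For a packet that leaves group $u$ and belongs to permutation $\pi$, choose a plane uniformly from the set $J_u$ found for $\pi$, and choose one of its $R$ cores uniformly. Make all choices independently. They determine the path of each packet between the two group switches.

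Put $\lambda=1/(G+\sigma)$ and consider the packets of one permutation. Each input link and each output link of a plane has expected load at most $\lambda$. Since the core is uniform, Fact \ref{fact:even} gives the same bound inside the spreaders and collectors. By (\ref{eq:select}), a core link can be used by at most $R$ of these packets, each with probability at most $\lambda/R$.

Summing over the permutations, the load of each link of a plane is a sum of independent indicators with mean at most $\mu=GT\lambda=T/(1+\gamma/2)$. Since $\mu\ge2T/3$, the Chernoff bound shows that this load exceeds $T$ with probability at most
\[
e^{-(\gamma/2)^2\mu/3}\le e^{-\gamma^2T/18}\le e^{-2n}.
\]
This step is randomized rounding \cite{rt}. The planes have at most $2N(2n+1)$ links, and $n\ge4$ by (\ref{eq:param}). Hence, with probability at least $1/2$, none of these links is used more than $T$ times. In that case each group switch faces a $T$-batch, and Fact \ref{fact:benes} completes the paths. \hfill$\blacksquare$

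\section*{Appendix C -- Proof of Lemma \ref{lem:random}}
We begin with an inequality that holds for every wiring. Fix a level $i$ and a matching $P$ of size $k$. If $k\le R$, then $X_i(P)=0$. Otherwise, choose $t\in[b]$ with
\begin{equation}\label{eq:t}
R2^{t-1}<k\le R2^t.
\end{equation}
Let $\rho_j$ be the distribution of the first $t$ bits of $h_{j,i}(p)$ for $p$ uniform in $P$. Let $\delta_j=\sum_z(\rho_j(z)-2^{-t})^+$ be its total variation distance from uniform. Merging labels cannot decrease the overflow, because $(x-R)^++(y-R)^+\le(x+y-R)^+$ for $x,y\ge0$. Since $R\ge k2^{-t}$, we obtain
\begin{equation}\label{eq:tv}
X_i(P)\le k\sum_{j=1}^K\delta_j.
\end{equation}

Now let the maps $f_j,g_j$ be independent and uniformly random among the $R$-to-one maps. Under such a map, the images of two distinct points agree on $a$ specified bits with probability $(M2^{-a}-1)/(M-1)\le2^{-a}$. Two distinct pairs of $P$ differ in \emph{both} coordinates, so their labels agree on the first $t$ bits with probability at most $2^{-t}$. Thus $\E\sum_z\rho_j(z)^2\le1/k+2^{-t}$. The Cauchy--Schwarz inequality and (\ref{eq:t}) give
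\[
\E\delta_j\le\tfrac12\sqrt{2^t/k}\le R^{-1/2}\le\epsilon/2.
\]
Therefore $\E X_i(P)\le\epsilon Kk/2$.

Write each map as a uniformly random permutation of $[M]$ followed by a fixed $R$-to-one map. The overflow depends on $2Kk$ values of these permutations. Reveal them one at a time. Two possible outcomes of the next value can be coupled by a transposition that leaves the revealed values unchanged. This changes the labels of at most two pairs, in one plane, and changing one label changes $X_i(P)$ by at most $1$. The Doob martingale therefore has increments bounded by $2$, and Azuma's inequality \cite{as} yields
\[
\Pr\big(X_i(P)>\epsilon Kk\big)\le e^{-\epsilon^2Kk/64}\le e^{-4nk}.
\]
There are at most $nM^{2k}\le8^{nk}$ choices of $(i,P)$ with $|P|=k$. The total failure probability is at most $\sum_{k\ge1}(8e^{-4})^{nk}\le1/N$. \hfill$\blacksquare$

\section*{Appendix D -- Proof of Lemma \ref{lem:explicit}}
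We use Trevisan's construction \cite{trevisan}, which rests on the generator of \cite{nw}, with a small-bias code \cite{aghp} and a block design of the kind introduced in \cite{rrv}. The usual extractor guarantee does not cover labels that mix two arguments, so we give the proof. Put $\eta=\epsilon/3$ and $\theta=\eta/n$.

(\textbf{Part A-the code}) Let $q$ be the least power of two with $q\ge2n/\theta^2$. Put $\ell=2\log q$ and identify $\{0,1\}^\ell$ with $\mathbb F_q^2$. For $x\in\mathbb F_2^n$ and $w=(\xi,\zeta)$, define
\[
C_w(x)=\mathrm{Tr}\Big(\zeta\sum_{a=1}^{n}x_a\xi^{a-1}\Big)\in\mathbb F_2,\qquad \chi_x(w)=(-1)^{C_w(x)}.
\]
The bit $C_w(x)$ is linear in $x$. For $x\ne x'$, the mean of $\chi_x\chi_{x'}$ is the probability that $\xi$ is a root of a nonzero polynomial of degree less than $n$. It is thus at most $\theta^2/2$.

Let $F:\{0,1\}^\ell\to[-1,1]$, and suppose that exactly $Y$ words $x$ satisfy $\E_w[F\chi_x]\ge\theta$. Summing over these words and using Cauchy--Schwarz gives $(Y\theta)^2\le Y+Y^2\theta^2/2$. Hence
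\begin{equation}\label{eq:list}
Y\le2/\theta^2.
\end{equation}

(\textbf{Part B-the design}) We construct sets $I_1,\dots,I_n\subseteq[\nu]$ of size $\ell$, with $\nu=O(\ell^2\log n)$, such that
\begin{equation}\label{eq:design}
\sum_{c=a+1}^t2^{|I_a\cap I_c|}\le t\qquad\text{for all }a\le t\le n.
\end{equation}
Divide $[n]$ into consecutive blocks, where a block that starts at $a_0$ ends at $\min(n,a_0+\lfloor a_0/3\rfloor)$. There are $O(\log n)$ blocks. Give each its own copy of $[\ell]\times[\ell]$. Within a block, choose the sets in decreasing order of index, each as the graph of a function $[\ell]\to[\ell]$.

For a random function and a later set $I_c$ of the same block, $\E2^{|I_a\cap I_c|}=(1+1/\ell)^\ell<3$. Fixing its values one at a time by conditional expectations, we find $I_a$ for which the later sets of the block contribute at most $3\lfloor a_0/3\rfloor\le a$ to (\ref{eq:design}). Sets of later blocks contribute $1$ each, and at most $t-a$ in total. This proves (\ref{eq:design}).

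Set $G=2^\nu/\gamma$, and let $R$ be the least power of two with $R\ge2^{\nu+2}/\theta^3$. Then $G\ge q^2/\gamma\ge4n/\gamma$. Since $\ell=O(\log(n/\gamma))$, the stated bound on $\log(GR)$ holds. Assume $GR<N$, and identify $[M]$ with the subspace of $\mathbb F_2^n$ spanned by the first $\log M$ coordinates. For a seed $y\in\{0,1\}^\nu$, define on this subspace the linear map
\[
\Phi_y(x)=\big(C_{y|I_1}(x),\dots,C_{y|I_b}(x)\big).
\]

(\textbf{Part C-mixed labels are nearly uniform}) Fix $i$, $t\in[b]$ and a matching $P$ with $|P|>R2^{t-1}$. For $p=(u,v)\in P$ and $a\le t$, let $Z_a=\Phi_y(v)_a$ if $a\le i$, and $Z_a=\Phi_y(u)_a$ otherwise. Let $\delta_y$ be the total variation distance of $Z=(Z_1,\dots,Z_t)$ from uniform, for fixed $y$ and uniform $p$. We claim that
\begin{equation}\label{eq:extract}
\E_y\delta_y\le\eta.
\end{equation}

Suppose not. For each $y$, let $\varphi_0(y,\cdot)$ be the indicator of a set whose probability under $Z$ exceeds its uniform probability by $\delta_y$. Let $\varphi_a$ be the average of $\varphi_0$ over $z_1,\dots,z_a$. Then $\E[\varphi_0(y,Z)-\varphi_t(y,Z)]>\eta$. So for some $a\le t$ we have $\E[\varphi_{a-1}(y,Z)-\varphi_a(y,Z)]>\theta$. The difference $\varphi_{a-1}-\varphi_a$ has the form $\frac12(-1)^{z_a}F(y,z_{a+1},\dots,z_t)$ with $|F|\le1$. Thus
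\[
\E_{p,y}\big[(-1)^{Z_a}F(y,Z_{a+1},\dots,Z_t)\big]>2\theta.
\]
For at least $\theta|P|$ pairs $p$, the expectation over $y$ exceeds $\theta$. For each such pair, fix the bits of $y$ outside $I_a$ so that the expectation over $w=y|I_a$ still exceeds $\theta$.

With $p$ and these bits fixed, each $Z_c$ with $c>a$ is a function of $|I_a\cap I_c|$ bits of $w$. By (\ref{eq:design}), the truth tables of these functions have at most $t$ entries in all. Hence $w\mapsto F(y,Z_{a+1},\dots,Z_t)$ belongs to a family of at most $2^{\nu+t}$ functions, and this family does not depend on $p$.

Moreover, $(-1)^{Z_a}=\chi_x(w)$, where $x=v$ if $a\le i$ and $x=u$ otherwise. Since $P$ is a matching, \emph{either} coordinate determines the pair. Applying (\ref{eq:list}) to each function of the family gives $\theta|P|\le2^{\nu+t+1}/\theta^2$. Then $|P|\le R2^{t-1}$, a contradiction. This proves (\ref{eq:extract}).

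(\textbf{Part D-the wiring}) Apply (\ref{eq:extract}) with $P=\{(u,u):u\in[M]\}$ and $t=b$. If $\Phi_y$ is not onto, then $\delta_y\ge1/2$. So at most a fraction $2\eta$ of the maps are not onto. Replace these by the projection onto the first $b$ coordinates. All maps are now linear and onto, hence $R$-to-one, and (\ref{eq:extract}) holds with $3\eta=\epsilon$ in place of $\eta$.

Since $K=(1+1/\gamma)2^\nu$, we can assign each seed $y$ to $1+1/\gamma$ planes and set $f_j=g_j=\Phi_y$ in those planes. By (\ref{eq:tv}), this wiring is balanced. Every step takes time polynomial in $N$. \hfill$\blacksquare$

\section*{Appendix E -- Proof of the Lower Bound in Theorem \ref{thm:size}}
Consider a full-throughput network with $m$ modules, and let $n$ be large.

(\textbf{Part A-most pairs have few short paths}) A walk from input $s$ that takes each outgoing link of a module with probability $1/2$ follows a given path $w$ with probability $2^{-|w|}$. Therefore the numbers
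\[
\kappa_{sd}=N\sum_{w:s\to d}2^{-|w|}
\]
satisfy $\sum_d\kappa_{sd}\le N$. Put $k_{sd}=(\log\kappa_{sd})^+$, so that $k_{sd}\le\min(n,\kappa_{sd})$. Every path from $s$ to $d$ has length at least $n-k_{sd}$.

Call $(s,d)$ \emph{typical} if $\kappa_{sd}\le\log n$. At most $N^2/\log n$ pairs are not typical. Let $B=\lfloor\log n-2\log\log n\rfloor$, and call a path \emph{short} if its length is at most $n+B$. A typical pair has at most $2^B\log n\le n/\log n$ short paths, each of length at least $n-\log\log n$.

Call a module \emph{central} on such a path if it is among both the first $\lfloor3n/4\rfloor$ and the last $\lfloor3n/4\rfloor$ modules. The path has at least $2\lfloor3n/4\rfloor-n-B\ge n/3$ central modules.

(\textbf{Part B-random tolls}) Mark each module independently with probability $1/(nB)$. For a typical pair, let $E_{sd}$ be the event that every short path from $s$ to $d$ has a marked central module. For other pairs, let $E_{sd}$ be the sure event.

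One short path of a typical pair has a marked central module with probability at least $1-e^{-1/(3B)}\ge1/(6B)$. By Harris's inequality, increasing events of independent marks are positively correlated \cite{as}. Hence
\[
\Pr(E_{sd})\ge(6B)^{-n/\log n}\ge N^{-1/8}.
\]
The event $E_{sd}$ is determined by the marks of at most $n^2$ central modules. A module can be central for $(s,d')$ only if it reaches $d'$ by a path of at most $3n/4$ modules, itself included. There are at most $N^{3/4}$ such outputs $d'$. So $E_{sd}$ is independent of all but $n^2N^{3/4}\le N^{4/5}$ events in its row. In-degrees are also at most two, so the same holds for its column. Let $\bv r$ be the matrix given by Lemma \ref{lem:hard} with $x_{sd}=1/N$.

(\textbf{Part C-comparing costs}) Let a marked module cost $1+B$ and any other module cost $1$. If $E_{sd}$ holds, every path from $s$ to $d$ costs at least
\[
c_{sd}=n-k_{sd}+B\cdot\mathbf 1[(s,d)\text{ is typical}].
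\]
Indeed, for a typical pair, a short path contains a marked module and any other path has more than $n+B$ modules. The numbers $c_{sd}$ are deterministic, lie in $[0,2n]$, and satisfy
\[
\frac1{N^2}\sum_{s,d}c_{sd}\ge n-1+B\Big(1-\frac1{\log n}\Big)\ge n+B-2.
\]
The matrix $\bv r$ has a feasible flow, and a module carries at most two units. Thus $\sum r_{sd}c_{sd}$ is at most twice the total cost of all modules. Taking expectations,
\begin{align*}
2m(1+1/n)&\ge N(n+B-2)-8nN^{29/30}\\
&\ge N(n+B-3).
\end{align*}
It follows that $2m\ge N(n+B-5)$, which proves the bound. \hfill$\blacksquare$

\section*{Appendix F -- Proof of the Lower Bounds in Theorem \ref{thm:depth}}
Let $N^{-1/40}\le\gamma\le1$, with $n$ large. Suppose that a layered full-throughput network of width $(1+\gamma)N$ has $2^L\le Nn/(64\gamma)$. Then $L\le1.1n$.

At most $2^L$ paths start at any input, and at most $2^L$ end at any output. Call a pair \emph{sparse} if it has at most $\alpha=4\cdot2^L/N$ paths. Every server belongs to at least $3N/4$ sparse pairs. A bipartite graph with $N$ vertices on each side and minimum degree at least $N/2$ has a perfect matching. We can therefore remove $N/4$ disjoint perfect matchings from the graph of sparse pairs. Let $\bv x$ be their average. Its entries are at most $4/N$ and sum to $N$.

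Declare each link of level $\lfloor L/2\rfloor$ \emph{open}, independently, with probability $4^{-\gamma}$. The expected number of open links is at most
\[
(1+\gamma)4^{-\gamma}N\le(e/4)^\gamma N\le(1-\gamma/4)N.
\]
For a sparse pair, let $E_{sd}$ be the event that all of its paths cross this level on open links. For other pairs, let $E_{sd}$ be the sure event. Then $\Pr(E_{sd})\ge4^{-\gamma\alpha}\ge N^{-1/8}$.

Each event depends on at most $\alpha\le4N^{0.1}$ links. Each link of the level is reached from at most $2N^{0.55}$ inputs and reaches at most that many outputs. Since $8N^{0.65}\le N^{4/5}$, Lemma \ref{lem:hard} applies. Its matrix $\bv r$ is supported on sparse pairs for which $E_{sd}$ holds, so all of its traffic crosses open links. Taking expectations gives
\[
N-4N^{29/30}\le(1-\gamma/4)N.
\]
Thus $\gamma\le16N^{-1/30}$, which is false for large $N$. Hence $L^*(N,\gamma)\ge n+\log(n/\gamma)-6$.

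If $1/N\le\gamma<N^{-1/40}$, monotonicity in $\gamma$ gives $L^*(N,\gamma)\ge n+\log n+n/40-6$. Since $n\ge\log(1/\gamma)$, the theorem follows. \hfill$\blacksquare$

\section*{Appendix G -- Proof of Theorem \ref{thm:operate}}
(\textbf{Part A-emulation}) Divide time into frames of $T=144n^3$ slots. The arrivals of a frame form a $T$-batch, which we route by Theorem \ref{thm:upper}. The packets of frame $k$ cross level $i$ during frame $k+i+1$. This is possible because each link has at most $T$ of them to send. Each queue is served in order of arrival and holds at most $2T$ packets. Each packet is delivered within $(L+2)T=O(n^4)$ slots.

(\textbf{Part B-stability}) If $H_{sd}>V\beta$, then $y_{sd}=0$. Hence $H_{sd}\le V\beta+A_{\max}$ at all times. Packets are admitted through $e$ only when $q_e$ is below some $H_{sd}$, so $q_e\le Q:=V\beta+(N^2+1)A_{\max}$. Consequently, at most $\tau+Q$ packets whose paths contain $e$ are admitted in any $\tau$ consecutive slots.

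We now use the argument of \cite{borodin} for acyclic networks. Let $Y_e(t)$ count the admitted packets that have yet to cross $e$ at the start of slot $t$. Let $t_0<t$ be the last slot that began with an empty queue at $e$. The link was busy in all slots strictly between $t_0$ and $t$, so $Y_e(t)\le Y_e(t_0)+Q+1$. Each packet counted by $Y_e(t_0)$ had yet to cross one of the at most two links that feed $e$. Induction on the level gives $Y_e(t)\le2^{L+1}(Q+1)$.

(\textbf{Part C-utility}) Let $\Delta(t)$ be the expected one-slot change of $\frac12\sum H_{sd}^2+\frac12\sum q_e^2$, given the counters. Squaring the updates gives, with expectations conditioned on the counters,
\begin{align*}
&\Delta(t)-V\sum_{s,d}U_{sd}(y_{sd})\le B_0+\sum_eq_e\,\E[a_e-1]\\
&\qquad+\sum_{s,d}\big(H_{sd}\,\E[y_{sd}-a_{sd}]-VU_{sd}(y_{sd})\big),
\end{align*}
where $B_0$ bounds the second-order terms. Path-Price Control minimizes the right side over all choices of $y_{sd}$, admissions and paths.

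Let $\bv r^{\rm opt}$ attain $U^{\rm opt}$. By Theorem \ref{thm:upper} it has a feasible flow. Consider the policy that sets $y_{sd}=r^{\rm opt}_{sd}$, admits the arrivals with probability $r^{\rm opt}_{sd}/\lambda_{sd}$ when $\lambda_{sd}>0$, and draws their path from this flow. It has $\E a_{sd}=y_{sd}$ and $\E a_e\le1$. The right side is therefore at most $B_0-VU^{\rm opt}$.

Summing over $t<\tau$ and applying Jensen's inequality shows that the time averages of $\E y_{sd}$ have total utility at least $U^{\rm opt}-B_0/V$. Since $H_{sd}$ is bounded, these averages exceed those of $\E a_{sd}$ by at most $O(1/\tau)$. The utilities have bounded slope, so the claim follows. \hfill$\blacksquare$

\end{document}
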